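# Stable Summation of Series in Orthogonal Polynomials with Prescribed Growth

Claude

*Autonomous unpublished manuscript*

We ask how far the growth of a system of orthogonal polynomials determines the accuracy with which its series can be summed, in the sup-norm, from noisy coefficients. The polynomials are orthonormal with respect to an arbitrary measure on an interval and have norms of exact order $k^\beta$. For smoothness $\mu>\beta+\frac12$ and noise level $\delta$, we show that the best accuracy can be $\delta^{(\mu-\kappa)/\mu+o(1)}$ if and only if $\max\{\frac12,\beta+\frac14\}\le\kappa\le\beta+\frac12$. This holds for deterministic noise and for Gaussian white noise. Necessity rests on an inequality valid for all such measures. Sufficiency is shown by constructing measures, which have point masses.

*Key Words:* orthogonal polynomials; stable summation; degree of ill-posedness; Christoffel function.

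## 1. INTRODUCTION

Summing an orthogonal series from inexact coefficients is ill-posed when the error is measured in the sup-norm. We consider this problem for *polynomial systems* $\varphi_k:=p_{k-1}$, $k=1,2,\dots$, where the $p_k$ are the orthonormal polynomials of a probability measure $\omega$ with support $[-1,1]$. Composition with the quantile function of $\omega$ turns them into continuous orthonormal functions in $L_2[0,1]$ and preserves sup-norms.

A continuous function $y$ with coefficients $y_k:=\int y\varphi_k\,d\omega$ is to be recovered from

$$y_{\delta,k}:=y_k+\delta\xi_k,\qquad k=1,2,\dots. \tag{1}$$

The noise is either deterministic, $\|\xi\|_{l_2}\le1$, or Gaussian white noise, in which case the $\xi_k$ are independent standard normal variables. With $\|y\|_\mu^2:=\sum k^{2\mu}y_k^2$, the best accuracies over all methods $S$ are

$$e^{\rm det}(\delta):=\inf_S\sup_{\|y\|_\mu\le1}\sup_{\|\xi\|_{l_2}\le1}\|y-S(y_\delta)\|_\infty,\qquad e^{\rm ran}(\delta):=\inf_S\sup_{\|y\|_\mu\le1}\mathbf E\|y-S(y_\delta)\|_\infty .$$

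We write $e(\delta)$ for either of them. The problem has *degree of ill-posedness* $\kappa$ if $e(\delta)=\delta^{(\mu-\kappa)/\mu+o(1)}$ as $\delta\to0$.

Mathé and Pereverzev [5] examined the belief that this degree is governed by the growth of the system. They introduced the class of systems with

$$\|\varphi_k\|_\infty\asymp k^\beta,\qquad k=1,2,\dots, \tag{$K^\beta$}$$

and proved error bounds which give $\kappa\le\beta+\frac12$ for $\mu>\beta+\frac12$. Particular systems have been studied since, for instance the Hermite functions in [9].

EXAMPLE 1.1. For the weight $(1-x^2)^{\beta-1/2}$, $\beta\ge0$, one has $\|p_k\|_\infty=p_k(1)\asymp k^\beta$, see [10, Chaps. 4 and 7]. By Section 2 the degree is $\beta+\frac12$. In contrast, the Haar system obeys $(K^{1/2})$ and yet admits the accuracy of the trigonometric system, which corresponds to $\kappa=\frac12$ [5, Theorem 4.1].

This suggests a question. *Can orthogonal polynomials behave like the Haar system? Which degrees of ill-posedness occur for polynomial systems from class $(K^\beta)$?* We show that, for $\mu>\beta+\frac12$, they are exactly the numbers

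$$\max\{\tfrac12,\beta+\tfrac14\}\le\kappa\le\beta+\tfrac12 . \tag{2}$$

So polynomials can gain at most half of what the Haar system gains over the general bound. For deterministic noise our examples have accuracy of the exact order $\delta^{(\mu-\kappa)/\mu}$, except at $\kappa=\beta+\frac14$, where a logarithmic factor enters.

The closest earlier work known to us concerns Steklov's problem, that is, measures with a density bounded below on the circle. This is the case $\kappa=\frac12$. Rakhmanov [7] showed that the polynomials can then be unbounded. Aptekarev, Denisov and Tulyakov [1] showed that the bound $o(\sqrt k)$ is sharp, and Denisov [3] treated weights that are also bounded above. Their examples grow along subsequences. Condition $(K^\beta)$ requires matching upper and lower bounds in every degree, and (2) requires measures outside Steklov's class.

As in [5], the upper bounds are attained by summation methods $T_n^a(y_\delta):=\sum_{k\le n}\alpha_k^ny_{\delta,k}\varphi_k$ of *degree* $\lambda$, which means $|1-\alpha_k^n|\le C(k/n)^\lambda$. The letters $c,C$ denote positive constants whose values may change.

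## 2. SYSTEMS WITH A GIVEN NIKOLSKI CONSTANT

The accuracy is controlled by

$$N_n:=\max_{|x|\le1}\Big(\sum_{k\le n}\varphi_k(x)^2\Big)^{1/2},$$

the best constant in $\|f\|_\infty\le N_n\|f\|_{L_2(\omega)}$ for polynomials of degree less than $n$. Integration gives $N_n\ge\sqrt n$, and $(K^\beta)$ gives $N_n\le Cn^{\beta+1/2}$. The arguments of this section are standard, cf. [5, Section 3].

PROPOSITION 2.1. *If $n\le\delta^{-1/\mu}$, then $e(\delta)\ge c\,\delta N_n$.*

*Proof.* Take $y$ of degree less than $n$ with $\|y\|_{L_2(\omega)}=\delta$ and $\|y\|_\infty=\delta N_n$. Then $\|y\|_\mu\le1$. Under deterministic noise both $y$ and $-y$ can produce zero data. Under white noise their data distributions have total variation distance equal to an absolute constant less than one. ∎

THEOREM 2.1. *Let a polynomial system satisfy $N_n\le Cn^\kappa$. Let $\mu>\kappa$ and let $T_n^a$ have degree $\lambda>\mu-\kappa$. The following hold uniformly for $\|y\|_\mu\le1$.*

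1. Deterministic noise: *For $n\asymp\delta^{-1/\mu}$ the error of $T_n^a$ is at most $C\delta^{(\mu-\kappa)/\mu}$.*
2. Gaussian white noise: *For $n\asymp(\delta\sqrt{\log(1/\delta)})^{-1/\mu}$ its expected error is at most $C(\delta\sqrt{\log(1/\delta)})^{(\mu-\kappa)/\mu}$.*

*Proof.* Splitting the series into dyadic parts bounds the noise-free error by

$$C\sum_{j\ge0}2^{j(\kappa-\mu)}\min\{1,(2^j/n)^\lambda\}\le Cn^{\kappa-\mu}.$$

Deterministic noise adds at most $C\delta N_n$. White noise adds a polynomial whose values are centered normal variables with variance at most $C\delta^2N_n^2$. By Markov's inequality its norm is at most twice its maximum on a fixed grid of $Cn^2$ points. Its expected norm is therefore at most $C\delta N_n\sqrt{\log n}$. ∎

## 3. POLYNOMIAL SYSTEMS FROM CLASS $(K^\beta)$

We pass to the unit circle $\mathbb T$, with $z=e^{i\theta}$. Let $\sigma$ be the measure on $\mathbb T$, invariant under conjugation, whose image under $x=\cos\theta$ is $\omega$. We write $\|\cdot\|_\sigma$ for the norm of $L_2(\sigma)$, and $\|\cdot\|_2$ for that of $L_2(d\theta/2\pi)$.

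Let $\psi_j$ be the orthonormal polynomials of $\sigma$, and let $\psi_j^*=z^j\overline{\psi_j}$ on $\mathbb T$. We recall some facts from [8, Chap. 1 and Section 13.1]. The polynomial $\psi_j^*$ has no zeros in the closed disc, and

$$\binom{\psi_{j+1}^*}{z\psi_{j+1}}=\frac1{\sqrt{1-\gamma_j^2}}\begin{pmatrix}1&-\gamma_j\\-\gamma_jz&z\end{pmatrix}\binom{\psi_j^*}{z\psi_j} \tag{3}$$

with $\gamma_j\in(-1,1)$. Every such sequence $(\gamma_j)$ comes from a symmetric probability measure. The leading coefficient of $\psi_n$ is $\prod_{j<n}(1-\gamma_j^2)^{-1/2}$, and

$$p_k(\cos\theta)=\frac{z^{-k}(\psi_{2k-1}^*+z\psi_{2k-1})}{\sqrt{2(1+\gamma_{2k-1})}}. \tag{4}$$

PROPOSITION 3.1. *With an absolute constant $C$, every polynomial system satisfies*

$$\sum_{k=1}^n\Big(\frac{\|p_k\|_\infty}{N_{6k}}\Big)^4\le C\log\frac{N_{13n}^2}{n},\qquad n\ge1 . \tag{5}$$

*Proof.* We first show that trigonometric polynomials $f$ of degree at most $n$ satisfy

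$$\|f\|_\infty\le CN_{2n+1}\|f\|_\sigma,\qquad\text{whence}\qquad\sum_{j\le n}|\psi_j|^2\le CN_{2n+1}^2\quad\text{on }\mathbb T. \tag{6}$$

We may assume that $f$ is real and either even or odd. The even case is the definition of $N_{n+1}$. If $f$ is odd, Bernstein's inequality shows that $|f|$ is maximal at a point $\theta_0$ of distance at least $1/n$ from $\pi\mathbb Z$. Then $|\sin l\theta_0|\ge\frac12$ for some $l\le n$, and we apply the even case to $f\sin l\theta$.

For $j\ge3n$ the leading coefficient gives $\|\psi_j\|_2^2\ge\exp\sum_{i<3n}\gamma_i^2$. Summing over $3n\le j\le6n$ and using (6), we obtain

$$\sum_{j<3n}\gamma_j^2\le\log(CN_{13n}^2/n). \tag{7}$$

For $k\le n$ let $L_k$ be the largest $L\in\{0,\dots,k\}$ with $\sum_{j=2k-1}^{2k-2+L}|\gamma_j|\le\frac12$. We claim that

$$(L_k+1)\|p_k\|_\infty^2\le CN_{6k}^2. \tag{8}$$

This is trivial if $L_k=0$. Otherwise (4) gives $|p_k(\cos\theta)|\le2|\psi_{2k-1}|$. By (3) we have $|\psi_{j+1}|\ge(1-|\gamma_j|)|\psi_j|$, so $|\psi_j|\ge\frac12|\psi_{2k-1}|$ for $2k-1\le j\le2k-1+L_k$. Now (6) yields (8).

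If $L_k<k$, then the mean of $|\gamma_j|$ over $2k-1\le j\le2k-1+L_k$ exceeds $1/(2L_k+2)$. The Hardy–Littlewood maximal inequality in $l_2$ therefore gives

$$\sum_{k\le n}(L_k+1)^{-2}\le\sum_{k\le n}k^{-2}+C\sum_{j<3n}\gamma_j^2 .$$

Together with (7), (8) and $N_{13n}^2\ge13n$ this proves (5). ∎

We can now prove the necessity of (2).

THEOREM 3.1. *Let a polynomial system obey $(K^\beta)$ and let $\mu>\beta+\frac12$. For both kinds of noise and small $\delta$,*

$$e(\delta)\ge c\max\Big\{\delta^{(\mu-1/2)/\mu},\ \delta^{(\mu-\beta-1/4)/\mu}\big(\log(1/\delta)\big)^{-1/4}\Big\}.$$

*If $\beta\ge\frac14$, then $e(\delta)$ is not $O(\delta^{(\mu-1/2)/\mu})$.*

*Proof.* The right side of (5) is $O(\log n)$, and the left side is at least $cn^{4\beta+1}N_{6n}^{-4}$. Hence $N_n\ge cn^{\beta+1/4}(\log n)^{-1/4}$. Since also $N_n\ge\sqrt n$, Proposition 2.1 gives the first assertion.

If $e(\delta)=O(\delta^{(\mu-1/2)/\mu})$, then Proposition 2.1 gives $N_n\le C\sqrt n$. Now (5) implies $\sum k^{4\beta-2}<\infty$, that is, $\beta<\frac14$. ∎

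*Remark* 3.1. Nevai, Totik and Zhang [6] proved that $p_n^2/\sum_{k\le n}p_k^2\to0$ uniformly when the recurrence coefficients converge. Inequality (5) compares only the maxima, but it is quantitative and needs no such assumption. The examples below show that its exponent 4 cannot be lowered.

## 4. SYSTEMS WITH A PRESCRIBED DEGREE OF ILL-POSEDNESS

We treat two cases together:

(a) $\Lambda_s:=2^{s(\kappa-1/2)}$, where $\kappa\ge\frac12$ and $\beta+\frac14<\kappa<\beta+\frac12$;

(b) $\Lambda_s:=2^{s(\beta-1/4)}s^4$, where $\beta\ge\frac14$.

Put $M_s:=2^{s\beta}/\Lambda_s$ and $m_s:=2^{-s}M_s^2$. In both cases $1\le\Lambda_s\le\Lambda_{s+1}\le C\Lambda_s$, $M_s\to\infty$, $m_s$ decreases, and

$$2^sm_s^2\le s^{-16}\quad\text{for large }s. \tag{9}$$

We first construct a measure $\sigma_0$ whose polynomials of degree about $2^s$ have size $\Lambda_s$. It will determine the order of $N_n$. We then add many small blocks of point masses. Each block raises the polynomials by a further factor $M_s$, near one point and for a short range of degrees.

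In this section $\psi_j$ and $\gamma_j$ belong to $\sigma_0$, and $b_j:=z\psi_j/\psi_j^*$. Let $\Pi_n:=\operatorname{span}\{z,\dots,z^n\}$. Both $\psi_n^*$ and $z\psi_n$ are orthogonal to $\Pi_n$ in $L_2(\sigma_0)$. The Bernstein–Szegő and Christoffel–Darboux formulas [8, Sections 1.7 and 2.2] give

$$\|f\|_{\sigma_0}=\|f/\psi_n^*\|_2\quad(\deg f\le n),\qquad|b_n'|\,|\psi_n|^2=\sum_{j\le n}|\psi_j|^2\quad\text{on }\mathbb T, \tag{10}$$

and show that $\Pi_n\subset L_2(\sigma_0)$ has the reproducing kernel

$$\mathcal K(z,w)=z\bar w\sum_{j<n}\psi_j(z)\overline{\psi_j(w)}=z\bar w\,\frac{\psi_n^*(z)\overline{\psi_n^*(w)}-\psi_n(z)\overline{\psi_n(w)}}{1-z\bar w}. \tag{11}$$

We need one more known fact. Let $W$ be a polynomial without zeros in the closed disc, let $q>\deg W$ and $|\tau|=1$. Then $\Theta=\tau z^q\overline W/W$ is a Blaschke product of degree $q$, and its argument increases with speed $|\Theta'|\ge q-\deg W$. The $q$ solutions $z_i$ of $\Theta=-1$ satisfy Clark's formula [2],

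$$\sum_i\frac{|f(z_i)|^2}{|W(z_i)|^2|\Theta'(z_i)|}=\|f/W\|_2^2\qquad(\deg f<q). \tag{12}$$

Let $\theta_s:=1+1/s$ and

$$\Gamma_s:=\{e^{i\theta}:|\theta-\theta_s|\le s^{-7}\},\qquad\Omega_s:=\{e^{\pm i\theta}:|\theta-\theta_s|\le s^{-2}/4\}.$$

The sets $\Omega_s$ are disjoint. Fix a large $s_0$ and define $\sigma_0$ recursively by

$$\gamma_j:=-2\varepsilon_s\operatorname{Re}b_j(e^{i\theta_s})\quad\text{for }2^s\le j<2^s+s^6,\ s\ge s_0,\qquad\varepsilon_s:=s^{-6}\log\Lambda_s,$$

with $\gamma_j:=0$ outside these windows. Note that $\varepsilon_s=O(s^{-5})$.

For a given $s$ we abbreviate $d:=2^s$ and $D:=\psi_{2d}^*$, and we drop the index from $\Lambda,M,m$. Thus $\deg D\le d+s^6\le5d/4$.

PROPOSITION 4.1. *There is an integer $Q\ge4$ such that the following hold for all $s\ge s_0$.*

(i) *For $d\le n\le2d$ we have $\psi_n^*=A\psi_d^*+Bz\psi_d$, where $A,B$ are polynomials of degree at most $s^6$ with $|A|+|B|\le C\Lambda$ on $\mathbb T$. Off $\Omega_s$ we have $|A|+|B|\le C$ and $\psi_n^*/\psi_d^*=1+O(s^{-2})$.*

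(ii) *The bound $|\psi_n|\le C\Lambda$ holds on $\mathbb T$ for $n\le2d$, and on $\Omega_s$ for all $n$. On $\Omega_s$ we have $|\psi_n|\asymp1$ for $n\le d$, and $\psi_n^*/D=1+O(1/s)$ for $n\ge5d/4$.*

(iii) *On $\Gamma_s$ we have $|\psi_n|\le C(1+|D|)$ for all $n$.*

(iv) *Let $q\ge Qd$ and $|\tau|=1$. Within distance $20/d$ of each point of $\Gamma_s$ there is $\zeta\in\mathbb T$ with*

$$|D(\zeta)|\ge c\Lambda,\qquad\tau\zeta^q\overline{D(\zeta)}=D(\zeta). \tag{13}$$

*Proof.* Put $c_j:=b_j(e^{i\theta_s})$. Run (3) over consecutive indices of the $s$th window, starting from any vector with unimodular entries. The entries keep equal moduli, and their ratio $\tilde b_j$ satisfies $\tilde b_{j+1}=z\tilde b_j+O(\varepsilon_s)$. The first entry is multiplied by

$$\exp\Big(\varepsilon_s\sum c_j\tilde b_j+\varepsilon_s\sum\bar c_j\tilde b_j+O(s^{-4})\Big). \tag{14}$$

The terms $x_j$ of the two sums obey $x_{j+1}=wx_j+O(\varepsilon_s)$, with $w=e^{i(\theta+\theta_s)}$ and $w=e^{i(\theta-\theta_s)}$, respectively. Summing this relation gives

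$$\varepsilon_s\Big|\sum x_j\Big|\le\min\{\log\Lambda,\ Cs^{-4}|1-w|^{-1}\}.$$

One of the two values of $w$ is always bounded away from 1. Hence (14) is $O(\Lambda)$ everywhere and $1+O(s^{-2})$ off $\Omega_s$. This proves (i). Assertion (ii) follows by multiplying over the windows, since each point lies in at most one $\Omega_t$.

Now let $A,B$ belong to $n=2d$. At $e^{i\theta_s}$, with initial ratio $c_d$, all terms of the second sum in (14) equal 1. So $|A+c_dB|=\Lambda(1+O(s^{-4}))$ there, and Bernstein's inequality gives

$$|A+c_dB|\ge\Lambda/2\quad\text{on }\Gamma_s. \tag{15}$$

By (ii), it suffices to prove (iii) for $n$ inside the window. Let $S_1$ and $S_2$ be the products of the matrices (3) leading from $d$ to $n$ and from $n$ to $d+s^6$. They have norms $O(\Lambda)$ and unimodular determinants, while $\|S_2S_1\|\ge c\Lambda$ by (15). For an orthonormal basis $v,v^\perp$ of $\mathbb C^2$ we have $|S_1^*v^\perp|=|S_1^{-1}v|$. Inserting the projections onto $v$ and $v^\perp$ between $S_2$ and $S_1$ yields

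$$\|S_2S_1\|\le\|S_1\|\,|S_2v|+\|S_2\|\,|S_1^{-1}v|.$$

With $v$ proportional to $(\psi_n^*,z\psi_n)$ we get $|\psi_n|\le C(|D|+|\psi_d|)$, which is (iii).

Since $\deg\psi_d^*\le5d/8$, the argument of $b_d$ has speed at least $3d/8$. So within $17/d$ of the given point there is $z_0\in\Gamma_s$ with $b_d(z_0)=c_d$. By (15) and (ii), $|D(z_0)|\ge c\Lambda$. By Bernstein's inequality this persists, with half the constant, on an arc of length $c'/d\le1/d$ around $z_0$. If $Q$ is large, $\tau z^q\overline D/D$ takes every unimodular value on that arc. This proves (iv). ∎

For fixed $n$ put $f^\#:=z^{n+1}\bar f$. This map preserves $\Pi_n$ and moduli on $\mathbb T$, and $(\psi_n^*)^\#=z\psi_n$. Given a measure $\nu$ and a function $F$, the *response of $\nu$ to $F$* is the minimizer $u\in\Pi_n$ of

$$J(v):=\|v\|_{\sigma_0}^2+\|F-v\|_\nu^2 .$$

It satisfies $J(v)=J(u)+\|v-u\|_{\sigma_0+\nu}^2$ for all $v\in\Pi_n$. The next proposition provides the blocks.

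PROPOSITION 4.2. *There is an integer $\rho$ with the following property for all large $s$. Let $Qd\le q\le3Qd$ and $|\tau|=1$, and let $\zeta$ satisfy (13) and $|\arg\zeta-\theta_s|\le s^{-7}/2$. Then there is a discrete measure $\nu$ such that:*

(i) *Its atoms lie within distance $\rho m$ of $\zeta$, and $\int(1+|D|^2)\,d\nu\le\rho^2m$.*

(ii) *Let $n\ge2d$, and let $r:=q-n-1$ satisfy $s^6\le r\le2/(s^3m)$ and $|\tau\zeta^r-1|\le1/\rho$. If $|F-D-D^\#|\le|D|/\rho$ at the atoms, then the response satisfies $|u(\zeta)|\ge c\Lambda M$.*

(iii) *Let $n\ge1$. Suppose that, on the atoms, $F=g_1\psi_n^*+g_2z\psi_n$, where $g_1,g_2$ are bounded by 2 and have Lipschitz constant at most $d$. Then $J(u)\le C\rho^2m\min\{1,d/n\}$.*

*Proof.* In this proof the constants do not depend on $\rho$, and $s$ is large in terms of $\rho$.

*Construction.* Let $f_l(z):=l^{-1}\big(1+2\sum_{j=1}^{l-1}(1-j/l)z^j\big)$. Its real part is a multiple of the Fejér kernel. It is nonnegative on $\mathbb T$ and at least $c$ for $|\theta|\le2/l$. Moreover $\|f_l\|_\infty=f_l(1)=1$, $\|f_l\|_2\le2/\sqrt l$ and $|1-z||f_l|\le4/l$. Put

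$$h:=1+Mf_{d/2}+\sum_l(ml)^{1/4}f_l,\qquad H(z):=h(z\bar\zeta)/h(0),$$

where $l$ runs over the powers of 2 in $[1/m,d/2]$. Summing geometric series gives $h(0)=1+O(m)$ and

$$\operatorname{Re}H\ge c,\qquad\|H\|_\infty=H(\zeta)\asymp M,\qquad\|H-1\|_2^2\le Cm, \tag{16}$$

$$|z-\zeta||H|\le|z-\zeta|+Cm,\qquad|H|\ge c\Big(\frac m{|z-\zeta|}\Big)^{1/4}\ \text{ if }|z-\zeta|\ge\frac2d. \tag{17}$$

The polynomial $W:=DH$ has degree at most $2d$ and no zeros in the closed disc. Let

$$G:=W+\tau z^q\overline W=W(1+\Theta),$$

and let $z_1,\dots,z_q\in\mathbb T$ be its zeros. By (13), $G(\zeta)=2W(\zeta)$ has modulus of order $\Lambda M$, which is also the order of $\|G\|_\infty$. Bernstein's inequality gives $|z_i-\zeta|\ge c/d$.

Every arc of length $1/d$ in $\Gamma_s$ contains at most $C_0$ of the $z_i$. Indeed, the polynomial $D+\tau z^q\overline D$ is $O(\Lambda)$ for $|z|\le1+50/d$. By Proposition 4.1(iv) it has modulus at least $c\Lambda$ at a point within $20/d$ of the arc. By Jensen's formula it has $O(1)$ zeros on the arc. So the increasing argument of $\tau z^q\overline D/D$ changes by $O(1)$ there. Since $|\arg H|<\pi/2$, the same is true of $\Theta$.

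We have $|\Theta'|\ge q/2$ on $\mathbb T$. Since $\Theta/b_{2d}$ is a Blaschke product, (10) and Proposition 4.1(ii) also give

$$|D|^2|\Theta'|\ge\sum_{j\le2d}|\psi_j|^2\ge cd\,(1+|D|^2)\quad\text{on }\Gamma_s. \tag{18}$$

Call $z_i$ *near* if $|z_i-\zeta|\le\rho m$. Let $\nu$ give each near zero the mass

$$\frac{\rho m\,w_i}{1+|D(z_i)|^2},\qquad\text{where }w_i:=\frac1{d\,|z_i-\zeta|\,|H(z_i)|}.$$

By (17), the count of zeros and $md=M^2$,

$$\sum_{\rm near}w_i\le C+C\sum_{j\le2\rho M^2}\frac1j\min\{1,(j/M^2)^{1/4}\}\le C\log\rho .$$

This gives (i) when $\rho$ is large.

*Proof of* (ii). For a polynomial $f$ of degree less than $q$, Lagrange's formula gives

$$\frac{|f(\zeta)|}{|G(\zeta)|}\le\sum_i\frac{|f(z_i)|}{|z_i-\zeta|\,|W(z_i)|\,|\Theta'(z_i)|}.$$

By (18), a near term is at most $Cw_i|f(z_i)|(1+|D(z_i)|^2)^{-1/2}$. For the other zeros, treating those inside and outside $\Gamma_s$ separately,

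$$\sum\frac1{|z_i-\zeta|^2|\Theta'(z_i)|}\le\frac C{\rho m}+Cs^{14}\le\frac C{\rho m}.$$

We apply the Cauchy–Schwarz inequality to both groups and use (12) for the second. The result is

$$|f(\zeta)|\le C\sqrt{\frac{\log\rho}{\rho m}}\;|G(\zeta)|\,\big(\|f\|_\nu+\|f/D\|_2\big). \tag{19}$$

Put $\tau':=\tau\zeta^r$, $g:=D(H-1)$ and $v:=-g-\tau'g^\#$. Then $v\in\Pi_n$, and $\|v\|_{\sigma_0}^2\le Cm$ by (10) and (16). Also $v(\zeta)=2D(\zeta)-G(\zeta)$, so $|v(\zeta)|\ge|G(\zeta)|/2$. We have

$$F-v=(F-D-\tau'D^\#)+(W+\tau'W^\#).$$

At an atom $z_i$ the first bracket has modulus at most $2|D|/\rho$. Since $G(z_i)=0$, the second has modulus $|W||\zeta^r-z_i^r|$. By (17) this is at most $Cr\rho m|D|\le|D|/\rho$. Hence (i) gives $J(v)\le Cm$, and so $\|u-v\|_{\sigma_0+\nu}^2\le Cm$.

Apply (19) to $f:=(u-v)\chi$, where $\chi:=((1+z\bar\zeta)/2)^r$. Its degree is at most $n+r<q$. By Proposition 4.1, the quotient $\psi_n^*/D$ is bounded on $\Omega_s$, and it is at most $2^{Cs}$ elsewhere because $n\le3Qd$. Off $\Omega_s$ we have $|\chi|\le e^{-crs^{-4}}\le e^{-cs^2}$. Thus (10) gives $\|f/D\|_2\le C\|u-v\|_{\sigma_0}$, and

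$$|u(\zeta)-v(\zeta)|\le C\sqrt{(\log\rho)/\rho}\;|G(\zeta)|.$$

We fix $\rho$ so large that this is at most $|G(\zeta)|/4$. This proves (ii).

*Proof of* (iii). Proposition 4.1(iii) gives $J(0)\le C\rho^2m$. We may therefore assume that $n/d$ exceeds a large constant. Let $d'=2^t\le n<2d'$ and $l:=\lfloor d'/(40C_0)\rfloor$, and put

$$Y_l(z):=z^l\Big(\frac1l\sum_{j=0}^{l-1}z^j\Big)^2\Big(\frac{1+z}2\Big)^l. \tag{20}$$

This polynomial has spectrum in $[l,4l]$ and mean modulus at most $1/l$. It satisfies $Y_l(1)=1$ and $|Y_l|\le\min\{1,4l^{-2}|1-z|^{-2}\}$.

Split the $O(\rho M^2)$ atoms into at most $C_0$ sets $Z$, each $1/d$-separated. In the matrix $(Y_l(z\bar w))_{z,w\in Z}$, the absolute off-diagonal row sums are at most $C(d/l)^2\le\frac12$. Hence some $V_Z=\sum_{w\in Z}a_wY_l(z\bar w)$ with $|a_w|\le2$ equals 1 on $Z$. It is bounded by $C$ and has mean modulus at most $C\rho M^2/l$. Consequently

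$$V:=1-\prod_Z(1-V_Z)$$

equals 1 at all atoms, has spectrum in $[l,d'/10]$, and satisfies $\|V\|_2^2\le C\rho M^2/l$. The last factor in (20) gives $|V|\le Ce^{-cls^{-4}}$ off $\Omega_s$.

By Jackson's theorem there is a trigonometric polynomial $\tilde g$ of degree at most $l/2$, bounded by $C$, with $|\tilde g-g_1|\le Cd/l$ at the atoms. Write $\psi_n^*=A\psi_{d'}^*+Bz\psi_{d'}$ by Proposition 4.1(i) with $t$ in place of $s$, and put

$$v_1:=\tilde g\,\big(VA\psi_{d'}^*+\overline VBz\psi_{d'}\big).$$

The spectra of $\psi_{d'}^*$ and $z\psi_{d'}$ lie in $[0,5d'/8]$ and $[3d'/8,d'+1]$, and $t^6+1\le l/2$. So $v_1\in\Pi_{d'}\subset\Pi_n$.

At the atoms $v_1=\tilde g\psi_n^*$. Moreover $|A|+|B|$ is bounded on $\Omega_s$ and at most $2^{Ct}$ elsewhere. By (10),

$$\|v_1\|_{\sigma_0}^2+\|g_1\psi_n^*-v_1\|_\nu^2\le C\rho M^2/l+C\rho^2m(d/l)^2\le C\rho^2md/n .$$

The term $g_2z\psi_n=(\bar g_2\psi_n^*)^\#$ is approximated in the same way, after applying $\#$. Adding the two approximants proves (iii). ∎

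We can now assemble the examples.

THEOREM 4.1. *Let $\beta\ge0$.*

1. *If $\kappa\ge\frac12$ and $\beta+\frac14<\kappa\le\beta+\frac12$, then some polynomial system obeys $(K^\beta)$ and has $N_n\asymp n^\kappa$. For this system and every $\mu>\kappa$,*
$$e^{\rm det}(\delta)\asymp\delta^{(\mu-\kappa)/\mu},\qquad c\,\delta^{(\mu-\kappa)/\mu}\le e^{\rm ran}(\delta)\le C\big(\delta\sqrt{\log(1/\delta)}\big)^{(\mu-\kappa)/\mu}.$$
2. *If $\beta\ge\frac14$, then some polynomial system obeys $(K^\beta)$ and has $N_n\asymp n^{\beta+1/4}(\log n)^4$ for $n\ge2$.*

*Consequently, for $\mu>\beta+\frac12$ and either kind of noise, the degrees of ill-posedness of polynomial systems from class $(K^\beta)$ are exactly the numbers* (2).

*Proof.* Given the orders of $N_n$, the assertions about accuracy follow from Sections 2 and 3. In case 2 one applies Theorem 2.1 with every exponent slightly above $\beta+\frac14$. Example 1.1 covers $\kappa=\beta+\frac12$, so only cases (a) and (b) remain.

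*Placing the blocks.* Let $s_1$ be large in terms of $\rho$. For each stage $s\ge s_1$ put $r_s:=\lfloor1/(s^3m)\rfloor$ and $\Delta_s:=s^2m$. Then $s^6\le r_s\le d$.

Consider all pairs $(q,\tau)$, where $q$ is a multiple of $r_s$ in $[Qd,3Qd]$ and $\tau^{4\rho}=1$. Assign to them consecutive half-open arcs of length $\Delta_s$, called cells. Start at $e^{i\theta_s}$, proceed counterclockwise, and keep pairs with the same $q$ together. By (9) the cells have total length at most

$$C\rho\,d\,s^5m^2\le s^{-7}/2.$$

For each cell choose $\zeta$ by Proposition 4.1(iv) within $20/d$ of its midpoint, and take the block of Proposition 4.2. It is supported in the middle half of the cell.

Add the complex conjugates of all cells and blocks; the same estimates hold for them by symmetry. Enumerate the cells and blocks of all stages as $I_i$ and $\nu_i$, $i\ge1$, and write $m(i)$ for the corresponding $m_s$. Then $\sum m(i)<\infty$, and by Proposition 4.1(iii)

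$$\int(1+|\psi_n|^2)\,d\nu_i\le C\rho^2m(i)\quad\text{for all }n. \tag{21}$$

Furthermore,

$$\sum_{i:\,z\notin I_i}\frac{m(i)}{\operatorname{dist}(z,\operatorname{supp}\nu_i)}\le\frac C{s_1},\qquad z\in\mathbb T. \tag{22}$$

Indeed, stage $s$ contributes at most $C(m/\Delta_s)\log d\le C/s$, and at most $Cs^{-7}$ if $z\notin\Omega_s$.

Let $\sigma:=\sigma_0+\sum\nu_i$, and let $\omega$ be its normalized image on $[-1,1]$. The support of $\sigma_0$ is all of $\mathbb T$. Otherwise, testing with $((1+z\bar z_0)/2)^n$ would make $\sum_{j\le n}|\psi_j(z_0)|^2$ grow exponentially at a point $z_0$ of a gap, contrary to Proposition 4.1(ii).

*Separating the blocks.* Fix $n=2k-1$ and put $F_0:=\psi_n^*+z\psi_n$. Let $R$ be $F_0$ minus its orthogonal projection onto $\Pi_n$ in $L_2(\sigma)$. By symmetry, $R$ has real coefficients and $R^\#=R$. So $z^{-k}R$ is a polynomial of degree $k$ in $\cos\theta$, orthogonal to those of lower degree. By (21),

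$$1\le2(1+\gamma_n)=\|F_0\|_{\sigma_0}^2\le\|R\|_\sigma^2\le\|F_0\|_\sigma^2\le C\rho^2.$$

Hence $\|p_k\|_\infty\asymp\|R\|_\infty$.

The orthogonality relations say that

$$R=F_0-\sum_iu_i,\qquad u_i(z):=\int\mathcal K(z,w)R(w)\,d\nu_i(w).$$

Since $\langle u_i,v\rangle_{\sigma_0}=\langle R,v\rangle_{\nu_i}$ for $v\in\Pi_n$, the polynomial $u_i$ is the response of $\nu_i$ to $F_i:=R+u_i$.

Let $X:=\sup_i\|R\|_{\nu_i}/\sqrt{m(i)}$, which is finite by (21). Then $\int|\psi_nR|\,d\nu_i\le C\rho Xm(i)$, so (11) and (22) give

$$\sum_{i:\,z\notin I_i}|u_i(z)|\le\frac{C\rho X}{s_1}\,|\psi_n(z)|. \tag{23}$$

Comparing the response with $v=0$ shows that $\|R\|_{\nu_i}\le\|F_i\|_{\nu_i}$. With (21) and (23) this gives $X\le C\rho(1+\rho X/s_1)$, whence $X\le C\rho$ for large $s_1$. Therefore

$$|F_i-F_0|\le C\rho^2s_1^{-1}|\psi_n|\quad\text{on }I_i. \tag{24}$$

Formula (11) also writes $F_i$ as $g_1\psi_n^*+g_2z\psi_n$, where $g_1-1$ and $g_2-1$ are Cauchy integrals over the other blocks. On the middle half of a cell $I_i$ of stage $s$, (22) bounds these integrals by $C\rho^2/s_1$ and their derivatives by $C\rho^2/(s_1\Delta_s)$. Since $\Delta_s\ge1/d$, Proposition 4.2(iii) applies to $F_i$. From now on the constants may depend on $\rho$.

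*Upper bound for $p_k$.* Let $2^t\le n<2^{t+1}$ with $t\ge s_1$. Outside the cells, (23) gives $|R|\le C|\psi_n|\le C\Lambda_t\le Cn^\beta$. On a cell $I_i$ of stage $s$ we must add $|u_i|$. By Propositions 4.2(iii) and 4.1(ii),

$$|u_i(z)|^2\le\|u_i\|_{\sigma_0}^2\,\mathcal K(z,z)\le Cm_s2^{s'}\Lambda_{s'}^2,\qquad s':=\min\{s,t\}.$$

As $m_s\le m_{s'}$, this is at most $CM_{s'}^2\Lambda_{s'}^2=C2^{2s'\beta}\le Cn^{2\beta}$.

*Lower bound for $p_k$.* Let $Qd\le n<2Qd$, with $d=2^s$ and $s\ge s_1$. One of the chosen $q$ gives $r=q-n-1\in[r_s,2r_s)$. For the $4\rho$ blocks with this $q$, the numbers $\zeta^r$ differ by at most $8\rho r_s\Delta_s\le8\rho/s$. So one of these blocks, say $\nu_i$, satisfies

$$|\tau\zeta^r-1|\le\frac\pi{4\rho}+\frac{8\rho}s\le\frac1\rho .$$

By (24) and Proposition 4.1(ii), $|F_i-D-D^\#|\le|D|/\rho$ on $I_i$ when $s_1$ is large. Proposition 4.2(ii) now yields

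$$|R(\zeta)|\ge|u_i(\zeta)|-|F_i(\zeta)|\ge c\Lambda M-C\Lambda\ge cn^\beta .$$

The finitely many remaining degrees affect only the constants. Thus $(K^\beta)$ holds.

*The order of $N_n$.* Since $\sigma\ge\sigma_0$, we have

$$N_d^2\le C\max_{\mathbb T}\sum_{j\le2d}|\psi_j|^2\le Cd\Lambda^2.$$

Conversely, Proposition 4.1(iv) gives a point $z_0$ within $20/d$ of $e^{i(\theta_s-s^{-7}/2)}$ with $|D(z_0)|\ge c\Lambda$. Its distance from all blocks is at least $cs^{-7}$. The polynomial $f(z):=D(z)Y_{d/8}(z\bar z_0)$ has degree at most $2d$. By (10), (21) and the bounds for (20),

$$\|f\|_\sigma^2\le8/d+Cs^{28}d^{-4}\le C/d.$$

Now (6) gives $N_{4d+1}\ge c\sqrt d\,\Lambda$. By monotonicity, $N_n\asymp2^{s/2}\Lambda_s$ for $2^s\le n<2^{s+1}$, which is the asserted order in both cases. ∎

*Remark* 4.1. Several ingredients have predecessors. Creating large polynomials by adding point masses is Rakhmanov's idea [7]. The shape of $H$, a Fejér peak on top of a fractional power, is modeled on the construction in [1]. The bound on a response by the added mass is the argument of [1, Lemma 0.2]. The choice of the $\gamma_j$ is a resonance of Wigner–von Neumann type, estimated with Prüfer variables as in [4].

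*Remark* 4.2. By Theorems 3.1 and 4.1, a polynomial system from class $(K^\beta)$ can have the trigonometric accuracy $e^{\rm det}(\delta)\asymp\delta^{(\mu-1/2)/\mu}$, $\mu>\beta+\frac12$, if and only if $\beta<\frac14$. Polynomials that grow like the Haar system have degree of ill-posedness at least $\frac34$.

Two finer questions are not settled here. The logarithmic factor in Theorem 4.1(2) cannot be omitted for $\beta=\frac14$, but we do not know whether it can for $\beta>\frac14$. Nor have we shown that the measures can be taken absolutely continuous.
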